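\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ts}{^{\top}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\adm}[1]{[\![#1]\!]}

\begin{document}
\title{The Phase Transition of the Generalized Alternating Projection Algorithm for Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized alternating projection (GAP) and adaptively iterative thresholding (AIT) recover a $K$-sparse $x\in\mathbb R^N$ from $M$ measurements by soft thresholding at the $(m+1)$-th largest entry. We determine the phase transitions for their global convergence, for Gaussian matrices, $K=o(N)$, and every sparsity level $K\le m\le M-K$. With $L=\log\frac{N}{m-K+1}$, the transition of AIT is at $M=2KL$ and that of GAP is at $\frac{MN}{N-M}=2KL$. With more measurements, a constant step-size gives linear convergence from every starting point. With fewer, the signal is unstable and a spurious fixed point exists for every step-size. In particular, when $M=o(N)$, GAP with unit step and $m=\lfloor M/2\rfloor$ attains the threshold of $\ell_1$ minimization, constant included. When $M$ is proportional to $N$ and $m=K$, we also obtain the exact convergence rates of both algorithms.
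\end{abstract}

\section{Introduction}
Let a $K$-sparse signal $x\in\mathbb R^N$ be observed through
\begin{equation}
y=Ax,\qquad A\in\mathbb R^{M\times N},\quad M<N .
\end{equation}
For Gaussian $A$ and $M=o(N)$, minimizing the $\ell_1$-norm recovers $x$ once $M$ exceeds $2K\log(N/M)$, and this constant is sharp \cite{DT}. Approximate message passing was designed to match $\ell_1$ minimization \cite{DMM}. For plain thresholding iterations that choose their own threshold, phase transitions have mainly been measured by simulation \cite{MD}.

This paper concerns two such iterations, GAP \cite{LLC,YJW} and AIT \cite{Maleki,Wang}. Both shrink each iterate until at most $m$ entries survive, and they differ only by the factor $(AA\ts)^{-1}$. Yuan, Jiang and Wilford \cite{YJW} observed that GAP recovers about twice as many nonzero entries as AIT. They also argued that it converges faster and suggested that it tolerates larger steps than their analysis allows. The available theorems do not explain these observations, since they require $M$ to be nearly $N$ \cite{YJW} or of order at least $K^2$ \cite{Wang}.

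We show that one number governs both algorithms:
\begin{equation}\label{kappa}
\kappa=\sqrt{2\nu K\log\frac{N}{m-K+1}},\qquad \nu_{\rm AIT}=\frac1M,\qquad \nu_{\rm GAP}=\frac1M-\frac1N .
\end{equation}
For $K=o(N)$, global linear convergence is achievable when $\kappa<1$ and impossible when $\kappa>1$ (Theorem~\ref{main}). Nothing is assumed about the amplitudes of $x$.

Section~\ref{sec:alg} sets up the model. Section~\ref{sec:conv} proves convergence for $\kappa<1$. Section~\ref{sec:phase} proves the converse, states the phase transition and discusses earlier work. Section~\ref{sec:rate} computes and compares the convergence rates.

\section{The Generalized Alternating Projection Algorithm}\label{sec:alg}
\subsection{Review of GAP and AIT}
Let $\soft(w,\lambda)_i=\sgn(w_i)(|w_i|-\lambda)_+$. From an $m$-sparse $\theta_0$, GAP with step-size $\alpha>0$ computes
\begin{equation}
w_{t+1}=\theta_t+\alpha A\ts(AA\ts)^{-1}(y-A\theta_t),\qquad \theta_{t+1}=\soft(w_{t+1},\lambda_{t+1}),
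\end{equation}
where $\lambda_{t+1}$ is the $(m+1)$-th largest modulus in $w_{t+1}$. AIT omits $(AA\ts)^{-1}$. Put $\delta=M/N$ and
\[
(R,\beta)=\big((\delta AA\ts)^{-1},\ \alpha\delta\big)\ \text{ for GAP},\qquad (R,\beta)=(I,\alpha)\ \text{ for AIT}.
\]
With $G=A\ts RA$, $E=I-G$ and $h_t=\theta_t-x$, both algorithms satisfy
\begin{equation}\label{iter}
e_{t+1}:=w_{t+1}-x=h_t-\beta Gh_t=(1-\beta)h_t+\beta Eh_t .
\end{equation}
The worst-case convergence rate is
\[
\gamma^*=\sup_{\theta_0}\ \limsup_{t\to\infty}\|h_t\|^{1/t}.
\]
Thus $\gamma^*<1$ implies that $\theta_t$ and $w_t$ converge linearly to $x$ from every start.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_{p,k}$ for the $\ell_p$-norm of the $k$ entries of $v$ of largest modulus. Restrictions such as $v_J$ are padded with zeros when needed. Let
\[
S=\supp x,\qquad s=\sgn x,\qquad u_t=(h_t)_{S^c},\qquad j=m-K+1,\qquad L=\log(N/j).
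\]
A nonzero entry outside $S$ is called \emph{false}. The threshold rule guarantees that at least $m+1$ entries of $w_t$, and hence at least $j$ entries outside $S$, have modulus at least $\lambda_t$.

\subsection{Gaussian Sensing Matrices}
Throughout, $A$ has independent $\mathcal N(0,1/M)$ entries, $x$ is deterministic with exactly $K\ge1$ nonzero entries, and
\begin{equation}\label{standing}
M\to\infty,\qquad K=o(N),\qquad \limsup\delta<1,\qquad K\le m\le M-K .
\end{equation}
Almost surely any $M$ columns of $A$ are independent, so $x$ is the only $m$-sparse solution of $A\theta=y$. ``With high probability'' (w.h.p.) means with probability tending to one. The symbol $\epsilon$ denotes a deterministic positive sequence tending to zero, which may be enlarged finitely many times. Constants $c,C>0$ do not depend on $N,t,x,\theta_0$.

Suppose that $\kappa\to\kappa_0<\infty$, and put $\tau=\sqrt{2\log(N/K)/M}$. Then
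\begin{equation}\label{tau}
K=o(M),\qquad \limsup\tau\sqrt K\le\kappa_0 .
\end{equation}
Indeed, $M=O(K)$ along a subsequence would give $L\to\infty$ and $\kappa\to\infty$. If $\delta$ stays away from zero, then $\tau\sqrt K\to0$. If $\delta\to0$, the second claim follows from $\log(N/K)\le L+\log(M/K)$.

\begin{lemma}\label{gauss}
Let $K=o(M)$ and let $k\le M$ be given. W.h.p., $R\succeq I/5$, $\|A_S\ts A_S-I\|\le\epsilon$, and
\begin{align}
\max_{|\Omega|\le k}\|A_\Omega\|&\le1+\epsilon+\sqrt{k/M}+\sqrt{2k\log(eN/k)/M},\label{up}\\
\|Ah\|&\ge(1-\epsilon)\|h\|-\tau\|h_{S^c}\|_1\quad\text{for all }h,\label{low}\\
\|\soft(A_{S^c}\ts r,\tau\|r\|)\|&\le\epsilon\|r\|\quad\text{for all $r$ in the range of }A_S .\label{excess}
\end{align}
If $\delta\to0$, then also $\|R-I\|\le\epsilon$.
\end{lemma}
\begin{proof}
The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. With a union bound, this gives everything except \eqref{low} and \eqref{excess}.

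Let $g\in\mathbb R^M$ and $g'\in\mathbb R^N$ be standard Gaussian, and put $g''=\soft(g'_{S^c},\tau\sqrt M)$. Then $\mathbb E\|g''\|^2\le Ne^{-M\tau^2/2}=K$. By Gordon's min-max inequality in the form of \cite{TOH}, for every real $a$,
\[
\mathbb P\Big\{\min_{\|h\|=1}\big(\|Ah\|+\tau\|h_{S^c}\|_1\big)<a\Big\}\le2\,\mathbb P\big\{\|g\|-\|g'_S\|-\|g''\|\le a\sqrt M\big\}.
\]
This gives \eqref{low}. For unit $r$, the left side of \eqref{excess} equals $\max_{\|v\|\le1}(r\ts A_{S^c}v-\tau\|v\|_1)$. Condition on $A_S$. The process $\sqrt M\,r\ts A_{S^c}v$ has increments dominated by those of $g\ts r+\langle g'_{S^c},v\rangle$. The Sudakov--Fernique inequality for processes with equal means \cite{AT} therefore bounds the expected maximum over $r$ and $v$ by $2\sqrt{K/M}$. Markov's inequality gives \eqref{excess}.
\end{proof}

\section{Convergence of GAP and AIT}\label{sec:conv}
In this section $\kappa\to\kappa_0<1$. We first treat trajectories with few false entries. We then treat all trajectories, for $m=O(K)$ and for $m/K\to\infty$.

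\subsection{Few False Entries}
Let the integer $f$ satisfy
\begin{equation}\label{few}
j\le f\le m,\qquad K+f\log(eN/f)=o(M).
\end{equation}
Then $L\to\infty$, $\nu Lj\to0$ and $\nu Lm=O(1)$. Call a vector \emph{admissible} if it has at most $2f$ false entries, and define the norm
\[
\adm v=\big(\|v_S\|^2+\|v_{S^c}\|_{2,2f}^2\big)^{1/2}.
\]
Our first task is to describe the effect of deleting $j$ columns of $A$.

\begin{lemma}\label{delete}
Assume \eqref{standing} and \eqref{few}. For each $J\subset S^c$ with $|J|=j$ there are matrices $E^J,\Gamma^J$, depending only on $A_F$ with $F=J^c$, such that the following holds w.h.p. For all $J$, all admissible $h$, and all admissible $v$ supported in $F$,
\begin{gather}
\adm{Eh}\le\epsilon\|h\|,\qquad \adm{E^Jv}\le\epsilon\|v\|,\label{rip}\\
\adm{(Eh)_F-E^Jh_F}\le\epsilon\big(\|h_J\|+\|(Eh)_J\|\big),\label{react}\\
\|E_{JF}v\|\le(1+\epsilon)\|A_J\ts\Gamma^Jv\|,\qquad\|\Gamma^Jv\|\le(1+\epsilon)\sqrt{M\nu}\,\|v\|.\label{field}
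\end{gather}
\end{lemma}
\begin{proof}
For a fixed unit $v$, the form $v\ts Gv$ has law $\chi^2_M/M$ for AIT and $\delta^{-1}{\rm Beta}(\frac M2,\frac{N-M}2)$ for GAP. It deviates from $1$ by more than $\eta\in(0,1)$ with probability at most $Ce^{-c\eta^2M}$. Take $1/4$-nets of the unit spheres on all sets $S\cup J'$ with $|J'|\le4f$. Together they contain $e^{o(M)}$ points. Hence $\|E_{\Omega\Omega}\|\le\epsilon$ on all these sets $\Omega$, which gives the first bound in \eqref{rip}. For AIT the rest follows with $E^J=E_{FF}$ and $\Gamma^J=A_F$.

For GAP, $Q=(1-\delta)I+\delta E$ is the projection onto $\ker A$. Let $Q^J$ be the projection onto $\ker A_F$, and put $W=A_FA_F\ts$ and $H=A_J\ts W^{-1}A_F$. The space $\ker A$ is the orthogonal sum of $\ker A_F$ and $\{(-H\ts a,a):a\in\mathbb R^J\}$. Therefore
\[
Q_{JJ}=(I+HH\ts)^{-1},\qquad Q_{JF}=-Q_{JJ}H,\qquad Q_{FF}=Q^J+Q_{FJ}Q_{JJ}^{-1}Q_{JF}.
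\]
Set $E^J=\delta^{-1}(Q^J-(1-\delta)I)$ and $\Gamma^J=\frac{1-\delta}{\delta}W^{-1}A_F$. Then
\[
E^J=E_{FF}-\delta E_{FJ}Q_{JJ}^{-1}E_{JF},\qquad E_{JF}=-(1-\delta)^{-1}Q_{JJ}A_J\ts\Gamma^J .
\]
Since $\|Q_{JJ}-(1-\delta)I\|\le\epsilon$, these identities prove all claims but the last.

Finally, $W^{-1/2}A_F$ is Haar distributed and independent of $W$. For a fixed unit $v$, $\|W^{-1}A_Fv\|^2$ is thus a product of independent variables with laws ${\rm Beta}(\frac M2,\frac{N-j-M}2)$ and $M/\chi^2_{N-j-M+1}$. It concentrates at $(1+o(1))\delta^2/(1-\delta)$, with the same relative tail bound as above. The same nets and a union bound over $J$ give the last claim, because $M\nu=1-\delta$.
\end{proof}

Now let $\beta\to\beta_0$, and fix $\gamma<1$ and $\kappa_1>\kappa_0$ with $|1-\beta_0|+\beta_0\kappa_1<\gamma$. Consider a trajectory with $h_0\ne0$ whose iterates all have at most $f$ false entries.

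\emph{1) A potential in which the threshold cancels.} Put $q=|1-\beta|+2\beta\epsilon$ and
\[
\mu_0=\|h_0\|,\qquad\mu_{t+1}=q\mu_t+\lambda_{t+1},\qquad B_t=j^{-1/2}\big\|(|u_{t,i}|+\mu_t)_{i\notin S}\big\|_{2,j}.
\]
Note that $B_0\le2\|h_0\|$. Entrywise, $|h_{t+1}|\le|e_{t+1}|+\lambda_{t+1}1_S$, and $\adm{e_{t+1}}\le q\|h_t\|$ by \eqref{rip}. Induction gives
\begin{equation}\label{mu}
\|h_t\|\le\sqrt K\mu_t\le\sqrt KB_t,\qquad\|(e_{t+1})_S\|+\sqrt K\lambda_{t+1}\le\sqrt K\mu_{t+1}.
\end{equation}
The $j$ largest entries of $w_{t+1}$ outside $S$ are shrunk by exactly $\lambda_{t+1}$. On them,
\[
|u_{t+1,i}|+\mu_{t+1}=|w_{t+1,i}|+q\mu_t\le q(|u_{t,i}|+\mu_t)+\beta|(Eh_t)_i|.
\]
Consequently
\begin{equation}\label{B}
B_{t+1}\le qB_t+\beta j^{-1/2}\|(Eh_t)_{S^c}\|_{2,j}.
\end{equation}
We will prove by induction that
\begin{equation}\label{ind}
B_t\le\gamma^tB_0,\qquad\|(Eh_t)_{S^c}\|_{2,j}\le\kappa_1\sqrt j\,\gamma^tB_0 .
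\end{equation}
By \eqref{B}, the first bound follows from the previous step. The second bound does not hold for an arbitrary admissible vector of the same length as $h_t$. We will show that, for each $J$, the vector $h_t$ is close to a small set that is independent of $A_J$.

\emph{2) Reference trajectories.} Let $\phi(x,\lambda,e)=\soft(x+e,\lambda)-x$, so that $h_t=\phi(x,\lambda_t,e_t)$. The $i$-th entry of $\phi$ is the point of $[e_i-\lambda,e_i+\lambda]$ nearest to $-x_i$. It is $1$-Lipschitz in each of $x_i,\lambda,e_i$.

Fix an integer $C_1$ with $(q/\gamma)^{C_1}\le1/2$ for large $N$. For $\ell\ge1$ put $n_\ell=C_1\ell$ and $\rho_\ell=2^\ell\gamma^{-2n_\ell}$. For $\Lambda>0$, let $x^\Lambda$ be $x/\Lambda$ with its entries clipped to $[-\rho_\ell,\rho_\ell]$. The entries of $x^\Lambda$ have fixed signs, and their moduli decrease with $\Lambda$. Hence
\[
\|x^\Lambda-x^{\Lambda'}\|^2\le\big|\|x^\Lambda\|^2-\|x^{\Lambda'}\|^2\big|.
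\]
As $\|x^\Lambda\|^2\le K\rho_\ell^2$, a set $\mathcal X_\ell$ of at most $4^\ell\rho_\ell^2+1$ of these vectors approximates all of them within $2^{-\ell}\sqrt K$.

Let $\Pi$ keep the entries in $S$ and the $f$ largest entries outside $S$. If $h$ has at most $f$ false entries, then
\begin{equation}\label{Pi}
\|\Pi v-h\|\le2\adm{v-h},
\end{equation}
because on $S\cup\supp h\cup\supp\Pi v$ the vector $\Pi v$ is at least as close to $v$ as $h$ is.

Choose $0\le n\le n_\ell$, $\tilde x\in\mathcal X_\ell$ and $\tilde\lambda_1,\dots,\tilde\lambda_n\in2^{-\ell}\mathbb Z\cap[0,\gamma^{-n_\ell}]$. On the coordinates $F$, run
\[
\tilde h_0=0,\qquad\tilde h_{k+1}=\phi\big(\tilde x,\tilde\lambda_{k+1},(1-\beta)\tilde h_k+\beta E^J\Pi\tilde h_k\big).
\]
Let $\mathcal V^J_\ell$ be the set of all resulting vectors $\Pi\tilde h_n$. It has at most $e^{C\ell^2}$ elements and depends on $A$ only through $A_F$. It does not depend on the trajectory or on $t$.

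Given $A_F$, the vector $A_J\ts\Gamma^Jv$ is Gaussian with covariance $M^{-1}\|\Gamma^Jv\|^2I_j$. A standard Gaussian vector in $\mathbb R^j$ has norm above $\sqrt j+a$ with probability at most $e^{-a^2/2}$, and there are at most $e^{j(L+1)}$ sets $J$. Put $\ell_0=\lceil L^{1/4}\rceil$. A union bound and \eqref{field} show that w.h.p.
\begin{equation}\label{chain}
\|E_{JF}v\|\le(1+\epsilon)^2\sqrt{\nu j}\,\big(\sqrt{2L}+C\ell\big)\|v\|
\end{equation}
for all $J$, all $\ell\ge\ell_0$, and all $v\in\mathcal V_\ell^J\cup(\mathcal V^J_{\ell+1}-\mathcal V^J_\ell)$.

\emph{3) Approximation of the true trajectory.} Suppose that the first bound in \eqref{ind} holds up to time $t$ and the second up to time $t-1$. Divide $x$ and the whole trajectory by $\Lambda=\gamma^tB_0$. In these units
\[
\lambda_{t'}\le\mu_{t'}\le B_{t'}\le\gamma^{t'-t}\quad(1\le t'\le t),\qquad\|h_0\|\le B_0=\gamma^{-t}.
\]
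Fix $J$ and $\ell$, and let $n=\min(t,n_\ell)$. Choose $\tilde x$ to approximate the clipped signal, and obtain $\tilde\lambda_k$ by rounding $\lambda_{t-n+k}$ down.

Clipping the signal changes $\phi(x,\lambda,e)_i$ only if $i\in S$ and $|e_i|+\lambda>\rho_\ell$, and then by at most $2\lambda$. In each of the last $n$ steps, \eqref{mu} bounds the norm of this change by
\[
2\lambda\big(\|e_S\|+\sqrt K\lambda\big)/\rho_\ell\le2^{1-\ell}\sqrt K .
\]
Let $\Delta_k=\adm{\tilde h_k-(h_{t-n+k})_F}$. Using \eqref{rip}, \eqref{react}, \eqref{Pi} and the induction hypothesis, we get
\[
\Delta_{k+1}\le q\Delta_k+C\epsilon\sqrt j\,\gamma^{k-n}+C2^{-\ell}\sqrt m\qquad(0\le k<n).
\]
If $n=n_\ell$, then $q^n\Delta_0\le(q/\gamma)^n\sqrt K\le2^{-\ell}\sqrt K$. If $n=t$, then $q^n\Delta_0\le1$. In either case, summing the recursion and applying \eqref{Pi} produces $v_\ell\in\mathcal V_\ell^J$ with
\begin{equation}\label{approx}
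\|v_\ell-(h_t)_F\|\le C\big(\sqrt j+2^{-\ell}\sqrt m\big).
\end{equation}

\emph{4) Chaining.} Let $\ell_1$ be the least $\ell\ge\ell_0$ with $2^{-\ell}\sqrt m\le\sqrt j$, and write
\[
h_t=v_{\ell_0}+\sum_{\ell_0\le\ell<\ell_1}(v_{\ell+1}-v_\ell)+(h_t-v_{\ell_1}).
\]
By \eqref{approx}, the summands have norms at most $C2^{-\ell}\sqrt m$. Since $\|(h_t)_J\|\le\sqrt j$, the last term has norm at most $C\sqrt j$. Apply \eqref{rip} to the last term and \eqref{chain} to the others. As $\|h_t\|\le\sqrt K$,
\begin{align*}
j^{-1/2}\|(Eh_t)_J\|&\le(1+o(1))\sqrt{2\nu L}\,\big(\sqrt K+C\sqrt j+C2^{-\ell_0}\sqrt m\big)\\
&\quad+C\sqrt{\nu m}\sum_{\ell\ge\ell_0}2^{-\ell}(\sqrt L+\ell)+C\epsilon\ =\ \kappa_0+o(1).
\end{align*}
The $o(1)$ is uniform in $J$, $t$ and $\theta_0$. This closes the induction \eqref{ind}. In view of \eqref{mu}, we have proved the first convergence theorem.

\begin{theorem}\label{t1}
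Assume \eqref{few}, $\kappa\to\kappa_0$, $\beta\to\beta_0$, and $|1-\beta_0|+\beta_0\kappa_0<\gamma<1$. W.h.p., every trajectory of GAP or AIT whose iterates have at most $f$ false entries satisfies
\[
\|\theta_t-x\|\le2\sqrt K\,\gamma^t\,\|\theta_0-x\|\qquad\text{for all }t .
\]
If $m\log(eN/m)=o(M)$, the choice $f=m$ covers every trajectory.
\end{theorem}

\subsection{Sparsity Level Comparable to $K$}
Assume next that $m=O(K)$ and $M=O(K\log(N/K))$. Then $\delta\to0$, and $M\ge K\log(N/K)$ eventually by \eqref{tau}. The restricted isometry constants no longer tend to zero. In their place we use the fact that the threshold cannot be too small.

\begin{lemma}\label{many}
W.h.p., $c\|v\|\le\|Av\|\le C\|v\|$ for all $2m$-sparse $v$. Moreover, for every $r\in\mathbb R^M$, at least $2m+1$ entries of $A\ts r$ have modulus at least $(1-\epsilon)\tau\|r\|$.
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{up}. A fixed unit $v$ has $\mathbb P\{\|Av\|\le2c\}\le(4c)^M$. Nets of mesh $c/C$ on all supports contain at most $\binom N{2m}(3C/c)^{2m}\le e^{C'M+o(M)}$ points, with $C'$ independent of $c$. A small $c$ gives the lower bound.

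Fix $\eta\in(0,1)$. For unit $r$ and large $N$, a column of $A$ lies in the half-space $\{a:a\ts r\ge(1-\eta)\tau\}$ with probability at least $p=(K/N)^{1-\eta}$. By the relative Vapnik--Chervonenkis inequality \cite{AST}, the probability that some half-space of measure at least $p$ contains at most $Np/2$ columns is at most
\[
4\big(2eN/(M+1)\big)^{M+1}e^{-Np/16}.
\]
This tends to zero, since $Np=K(N/K)^\eta\gg K\log^2(N/K)$. Also $Np\gg m$. Now let $\eta\to0$ slowly.
\end{proof}

Let $0<\beta\le1$ and fix $\kappa_1\in(\kappa_0,1)$. We omit $t$, mark time $t+1$ by a prime, and write $\lambda=\lambda_{t+1}$. The constants in steps 1) and 2) do not depend on $\beta$.

\emph{1) The false part contracts.} Apply Lemma~\ref{many} to $r=RAh$. Since $\theta$ is $m$-sparse, $\lambda\ge\beta(1-2\epsilon)\tau\|Ah\|$. Define
\[
\psi(r)=\langle Au',r\rangle+\tau\|u'\|_1\|r\|.
\]
This function is $C\|u'\|$-Lipschitz, because $\tau\sqrt m\le C$. Also $\|u'\|\le C\|h\|$. Hence
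\begin{equation}\label{ustep}
\langle u',u'-u\rangle=-\beta\langle u',Gh\rangle-\lambda\|u'\|_1\le-\beta\psi(Ah)+C\beta\epsilon\|h\|^2 .
\end{equation}
Put $\bar h=h_S+u'$. Then $\langle Au',A\bar h\rangle\ge\|A\bar h\|(\|A\bar h\|-\|Ah_S\|)$. So \eqref{low} and Lemma~\ref{many} give
\[
\psi(A\bar h)\ge\|A\bar h\|\big(\|\bar h\|-\|h_S\|-2\epsilon\|\bar h\|\big)\ge c\|u'\|^2-C\epsilon\|h\|^2,
\]
where we used $2\|\bar h\|(\|\bar h\|-\|h_S\|)\ge\|u'\|^2$. Replacing $Ah$ by $A\bar h$ in \eqref{ustep} costs at most
\[
C\beta\|u'\|\|u'-u\|\le\tfrac12\|u'-u\|^2+C\beta^2\|u'\|^2 .
\]
The left side of \eqref{ustep} equals $\frac12(\|u'\|^2-\|u\|^2+\|u'-u\|^2)$. Thus there is a constant $\beta_*\in(0,1]$ such that, for $\beta\le\beta_*$,
\begin{equation}\label{ucon}
\|u'\|^2\le(1-c\beta)\|u\|^2+C\beta\epsilon\|h\|^2 .
\end{equation}
Next, expand $Eh=(I-A\ts A)h_S+(I-A\ts A)u-A\ts(R-I)Ah$. By \eqref{tau} and Lemmas~\ref{gauss} and~\ref{many}, there is a vector $d\ge0$ with
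\begin{equation}\label{dec}
|(Eh)_i|\le\kappa_1K^{-1/2}\|h_S\|\,1_{\{i\notin S\}}+d_i,\qquad\|d\|_{2,2m}\le C(\epsilon\|h\|+\|u\|).
\end{equation}

\emph{2) Descent to the scale of the smallest amplitudes.} Passing to a subsequence, either $\liminf j/K>0$ or $j=o(K)$. In the first case put $S_0=\emptyset$ and $b=0$. In the second, let $S_0\subset S$ index the $\lceil\sqrt\epsilon K\rceil$ smallest amplitudes, and put $b=\max_{i\in S_0}|x_i|$. In both cases let
\[
k=j+|S_0|,\qquad U=S^c\cup S_0,\qquad\bar\epsilon=\epsilon K/k\to0,\qquad\Psi=\frac{\|h_S\|}{\sqrt K}+\frac{\|\theta_U\|_{1,k}}{k}.
\]
At least $k$ entries of $w'_U$ reach $\lambda$ in modulus. Thresholding therefore lowers the second term of $\Psi$ by exactly $\lambda$, while it raises the first by at most $\lambda$. Since $w'=(1-\beta)\theta+\beta(x+Eh)$ and $k\le2m\le CK$, the bound \eqref{dec} yields
\[
\Psi'\le(1-\beta)\Psi+\beta\max(b,\kappa_1\Psi)+C\beta k^{-1/2}(\epsilon\|h\|+\|u\|).
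\]
Let $X=(\Psi-b)_+$ and $Y=\|u\|/\sqrt k$. Note that $\max(b,\kappa_1\Psi)-b\le\kappa_1X$ and $\|h\|^2\le K(X+b)^2+kY^2$. Squaring by convexity, and using \eqref{ucon}, we obtain
\begin{align*}
X'^2&\le(1-c\beta)X^2+C\beta Y^2+C\beta\bar\epsilon(X+b)^2,\\
Y'^2&\le(1-c\beta)Y^2+C\beta\bar\epsilon(X+b)^2 .
\end{align*}
For a large constant $C_2$, the quantity $Z=X^2+C_2Y^2$ then satisfies
\begin{equation}\label{Z}
Z'\le(1-c\beta)Z+C\beta\bar\epsilon b^2 .
\end{equation}
When $b=0$, this proves $\gamma^*<1$.

\emph{3) Eventually there are few false entries.} Let $j=o(K)$, and let $\beta\le\beta_*$ be fixed. By \eqref{Z} and \eqref{dec}, every trajectory satisfies, from some time on,
\[
\|h_S\|\le(1+o(1))\sqrt Kb,\qquad\|u\|+\|d\|_{2,2m}=o(\sqrt Kb).
\]
Here and below the $o(\cdot)$ terms are deterministic. For $i\in S$ put $\theta_i^-=(-s_i\theta_i)_+$. Then
\begin{equation}\label{sign}
s_iw'_i\ge\beta|x_i|-(1-\beta)\theta_i^--\beta d_i .
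\end{equation}
It follows that $(\theta')^-_i\le(1-\beta)\theta_i^-+\beta d_i$, so eventually $\|\theta^-\|=o(\sqrt Kb)$ as well.

Put $\lambda^\circ=\beta b(1+\kappa_1)/2$. By \eqref{sign}, all but $o(K)$ indices in $S$ have $|w_i'|>\lambda^\circ$. By \eqref{dec}, all but $o(K)$ indices outside $S$ have $|w'_i|<\lambda^\circ$. If $\lambda\ge\lambda^\circ$, then $\theta'$ has $o(K)$ false entries. If $\lambda<\lambda^\circ$, then $K-o(K)$ true entries survive, which leaves room for only $m-K+o(K)=o(K)$ false ones.

So every trajectory eventually has at most $f$ false entries, for a deterministic $f$ with $j\le f=o(K)$. This $f$ satisfies \eqref{few}, and Theorem~\ref{t1} applies from that time on. The three steps establish the next result.

\begin{theorem}\label{t2}
Let $\kappa\to\kappa_0<1$, $m=O(K)$ and $M=O(K\log(N/K))$. There is $\beta_*>0$ such that $\gamma^*<1$ w.h.p. for each fixed $\beta\in(0,\beta_*]$. If $\liminf m/K>1$, then $\beta\in(0,\beta_*]$ may depend on $N$ arbitrarily.
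\end{theorem}

\subsection{Large Sparsity Level}
Finally let $m/K\to\infty$. Put
\[
n=m+1,\qquad\|h\|_G^2=h\ts Gh,\qquad a_k=\max_{|\Omega|\le k}\|G_{\Omega\Omega}\|,\qquad D=\|x\|_1-\|\theta\|_1 .
\]
Since $D\le\sqrt K\|h\|-\|u\|_1$, the potential $V=\|h\|^2-D_+^2/n$ lies between $(1-K/n)\|h\|^2$ and $\|h\|^2$. Also, by \eqref{tau} and \eqref{low},
\begin{equation}\label{p}
D\le p\|h\|_G,\qquad p=(1-\epsilon)^{-1}\sqrt{K\|R^{-1}\|}.
\end{equation}
Let $\Omega$ be the union of $S$, $\supp\theta$ and the positions of the $n$ largest entries of $w'$. Write $w'=\theta'+\lambda z$, where $z$ is a subgradient of the $\ell_1$-norm at $\theta'$ with $|z_i|=1$ at those $n$ positions. Then $\langle z,h'\rangle\ge-D'$. With $\tilde D=\|x\|_1-\|w'\|_{1,n}=D'-n\lambda\le D'$,
\[
\|e'_\Omega\|^2\ge\|h'\|^2-2\lambda D'+n\lambda^2=\|h'\|^2-\frac{D'^2-\tilde D^2}{n}\ge V'+\frac{\tilde D_+^2}{n}.
\]
On the other hand, \eqref{iter} gives
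\[
\|e'_\Omega\|^2\le\|h\|^2-\beta(2-\beta a_{3n})\|h\|_G^2,\qquad\tilde D\ge D-\beta\sqrt{na_n}\,\|h\|_G .
\]
By convexity of $D\mapsto D_+^2$ and by \eqref{p}, these inequalities imply
\begin{equation}\label{V}
V'\le V-\beta\big(2-\beta a_{3n}-2p\sqrt{a_n/n}\big)\|h\|_G^2 .
\end{equation}
Since $h$ is $M$-sparse, $\|h\|_G/\|h\|$ is bounded below by a positive number depending on $A$. So $\gamma^*<1$ whenever the bracket in \eqref{V} is positive. Along subsequences there are two cases.
\begin{itemize}
\item[a)] \emph{AIT, or GAP with $\delta\to0$.} Here $\|R-I\|\le\epsilon$, and \eqref{up} gives
\[
p\sqrt{a_n/n}\le(1+o(1))\Big(\sqrt{K/n}+\sqrt{K/M}+\sqrt{2K(L+1)/M}\Big)\to\kappa_0 .
\]
Also $a_{3n}\le3a_n\le C\log(e/\delta)$. Any $\beta\le c/\log(e/\delta)$ therefore works. For GAP this includes $\beta=\alpha\delta$ with $\alpha$ fixed.
\item[b)] \emph{GAP with $\liminf\delta>0$.} Here $a_k\le1/\delta$ and $p=O(\sqrt K)$. The bracket is at least $2-\alpha-o(1)$.
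\end{itemize}
We summarize the two cases.

\begin{theorem}\label{t3}
Let $\kappa\to\kappa_0<1$ and $m/K\to\infty$. Then $\gamma^*<1$ w.h.p. for GAP with any fixed $\alpha\in(0,2)$, and for AIT with $0<\alpha\le c/\log(e/\delta)$.
\end{theorem}

\section{The Phase Transition}\label{sec:phase}
\subsection{Failure Beyond the Threshold}
We look for trajectories that move along a ray through $x$.

\begin{definition}
A \emph{$\zeta$-profile} is a vector $h$ with at most $j-1$ false entries such that $z=(E-\zeta I)h$ satisfies $z_S=s$, $\|z\|_\infty\le1$, and $z_i=\sgn h_i$ at each false entry. It is \emph{saturated} if $|z_i|=1$ for at least $m+1$ indices.
\end{definition}

Let $h$ be a saturated $\zeta$-profile, and suppose that $\gamma_\zeta=1-\beta+\beta\zeta>0$. For $a>0$, the point $\theta=x+ah$ is $m$-sparse, and \eqref{iter} gives $w'=x+a\gamma_\zeta h+a\beta z$. If $a\gamma_\zeta\|h\|_\infty<\min_{i\in S}|x_i|$, then $|w'_i|=|x_i+a\gamma_\zeta h_i|+a\beta|z_i|$ for every $i$. The threshold is then exactly $a\beta$, and
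\begin{equation}\label{ray}
\theta'=x+a\gamma_\zeta h .
\end{equation}

\begin{lemma}\label{profile}
Fix $\zeta_0$ with $0<\zeta_0<\liminf\kappa$. Suppose that $\zeta_0=1$ or that $m\log(eN/m)=o(M)$. W.h.p. there is no $\zeta_0$-profile, and there is a saturated $\zeta$-profile for some $\zeta>\zeta_0$.
\end{lemma}
\begin{proof}
We have $L\to\infty$, since $j\ge cN$ would give $M\ge cN$ and $\kappa\to0$. The matrices $\zeta_0I-E_{TT}$ with $T\supset S$ and $|T|\le m$ are positive definite. This follows from independence of the columns when $\zeta_0=1$, and from \eqref{rip} with $f=m$ otherwise.

A $\zeta_0$-profile determines a pair $(T,z_T)$, where $T=S\cup\supp h$ and $z_T$ is a sign vector extending $s$. There are at most $e^{j(L+2)}$ such pairs. Fix one, and define $h=-(\zeta_0I-E_{TT})^{-1}z_T$ and $z_{T^c}=-G_{T^cT}h$. Note that $h$ depends only on $G_{TT}$. There is a standard Gaussian vector $g$ on $T^c$ with the following property.
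\begin{itemize}
\item For AIT, $z_{T^c}=\sigma g$ with $\sigma^2=\|h\|_G^2/M$, by independence of the columns of $A$.
\item For GAP, $z_{T^c}=\sigma\sqrt N g/\|g\|$, by invariance of the law of $G$ under rotations of $\mathbb R^{T^c}$. Here $N\sigma^2=\delta^{-1}\|h\|_G^2-\|(Gh)_T\|^2$, because $G^2=G/\delta$.
\end{itemize}
We claim that w.h.p., uniformly over the pairs,
\begin{equation}\label{sigma}
\sigma^2\ge(1-o(1))\nu K/\zeta_0^2 .
\end{equation}
Under \eqref{rip}, both $\|h\|_G$ and $\|(Gh)_T\|$ equal $(1+o(1))\|h\|$, and $\|h\|\ge\sqrt K/(\zeta_0+\epsilon)$. This gives \eqref{sigma}. If instead $\zeta_0=1$, then $K=-s\ts Gh\le\|s\|_G\|h\|_G$, and $\|s\|_G^2=(1+o(1))K$ w.h.p. Hence $\|h\|_G^2\ge(1-o(1))K$. Moreover $\|(Gh)_T\|^2=|T|\le K+j$, and $j=o(N\nu K)$ because $N\nu K=j\kappa^2e^L/(2L)$. Again \eqref{sigma} follows.

By \eqref{sigma}, there is a fixed $\eta>0$ such that $\|z\|_\infty\le1$ forces $\|g\|^2\ge(1+\eta)N$ or $\|g\|_\infty^2\le2(1-2\eta)L$. Since $|T^c|\ge cN=cje^L$, this has probability at most $e^{-cN}+\exp(-cje^{\eta L})$. A union bound over the pairs excludes all $\zeta_0$-profiles.

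Now consider the set of $\zeta\ge\zeta_0$ that admit a profile. It contains all large $\zeta$, as $h=-(\zeta I-E_{SS})^{-1}s$ shows. It is closed, because positive definiteness bounds the profiles. So it has a least element $\zeta>\zeta_0$. Suppose that a profile $h$ at this $\zeta$ is not saturated. Then $T=\{i:|z_i|=1\}$ has at most $m$ elements, and $h$ minimizes the strictly convex function
\[
\tfrac12h\ts(\zeta I-E)h+s\ts h+\|h_{S^c}\|_1
\]
over vectors supported in $T$. The minimizer is continuous in $\zeta$, and the inequalities $|z_i|<1$ outside $T$ are strict. Profiles would thus exist for slightly smaller $\zeta$, a contradiction.
\end{proof}

Let $\liminf\kappa>1$ and take $\zeta_0=1$. Then $\gamma_\zeta>1$ for every step-size. By \eqref{ray}, some trajectories that start arbitrarily close to $x$ leave a fixed neighborhood of $x$. That is, $x$ is unstable.

To find a spurious fixed point, let $\mathcal L$ be the set of $\lambda>0$ for which
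\[
\tfrac12\|\theta-x\|_G^2+\lambda\|\theta\|_1
\]
has an $m$-sparse minimizer. All minimizers satisfy $\|\theta\|_1\le\|x\|_1$, so $\mathcal L$ is closed in $(0,\infty)$. It contains all large $\lambda$. If $\inf\mathcal L=0$, a sequence of these minimizers tends to an $m$-sparse solution of $A\theta=y$, which must be $x$. Then $(\theta-x)/\lambda$ is eventually a $1$-profile, contrary to Lemma~\ref{profile}.

Hence $\mathcal L$ has a least element $\lambda$. Let $\theta$ be a corresponding $m$-sparse minimizer, with subgradient $z=-G(\theta-x)/\lambda$. The continuation argument at the end of the preceding proof shows that $|z_i|=1$ for at least $m+1$ indices. Thus $w'=\theta+\beta\lambda z$ is thresholded at $\beta\lambda$ and returns $\theta$. Since $z\ne0$, we have $\theta\ne x$.

It remains to combine the results of Section~\ref{sec:conv}. If $\limsup\kappa<1$, every subsequence has a further subsequence on which $\kappa$ and $\delta$ converge and one of the following holds.
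\begin{itemize}
\item[a)] $m/K\to\infty$. Theorem~\ref{t3} applies.
\item[b)] $m=O(K)$ and $M=O(K\log(N/K))$. Then $\delta\to0$ and Theorem~\ref{t2} applies.
\item[c)] $m=O(K)$ and $K\log(N/K)=o(M)$. Theorem~\ref{t1} applies with $f=m$ and any $\beta_0\in(0,1]$. If also $\liminf m/K>1$, then \eqref{rip}, \eqref{mu} and \eqref{B} directly give $B_{t+1}\le(|1-\beta|+C\beta\epsilon)B_t$ for every $\beta>0$. This covers GAP with any fixed $\alpha\in(0,2)$.
\end{itemize}
In each case the step-size does not depend on $x$. This completes the proof of the main theorem.

\begin{theorem}[Phase transition]\label{main}
Assume \eqref{standing}, and let $\kappa$ be given by \eqref{kappa} for GAP or for AIT.
\begin{enumerate}
\item If $\limsup\kappa<1$, there is a step-size $\alpha=\alpha(M,N,K,m)$ for which, w.h.p., the algorithm converges linearly to $x$ from every starting point. For GAP one may take any fixed $\alpha\in(0,1]$ if $\liminf M/N>0$, and any fixed $\alpha\in(0,2)$ if $\liminf m/K>1$.
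\item If $\liminf\kappa>1$, then w.h.p., for every $\alpha>0$, the fixed point $x$ is unstable and the algorithm has another fixed point.
\end{enumerate}
\end{theorem}

For example, let $M=o(N)$, $m=\lfloor M/2\rfloor$ and $\alpha=1$, a choice that uses no knowledge of $x$ or $K$. For each fixed $\eta>0$, GAP converges globally w.h.p. when $M\ge(2+\eta)K\log(N/M)$. This is the threshold of $\ell_1$ minimization \cite{DT}.

\subsection{Relation to Earlier Results}
The closest work is \cite{YJW}, which introduced the step-size into the GAP algorithm of \cite{LLC}. Its convergence theorem assumes $\frac{2m+3}{2m+4}\|A\|^2<1-\delta_{m+K}$, where $\delta_{m+K}$ is the restricted isometry constant. Taking the trace of $AA\ts$ gives $\|A\|^2\ge(1-\delta_{m+K})N/M$, so that assumption forces $M/N>\frac{2m+3}{2m+4}$. For AIT with $m=K$, the results of \cite{Maleki,Wang} require coherence $O(1/K)$ or $\delta_{3K+1}=O(K^{-1/2})$. A Gaussian matrix then needs at least order $K^2$ rows. These guarantees are uniform over signals, whereas ours concern a fixed signal.

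Liu and Barber \cite{LB} showed that soft thresholding at a fixed sparsity level has no worst-case guarantee of restricted optimality. Feng and Selesnick \cite{FS} study a median-based threshold, identify its fixed points as Lasso solutions, and prove local convergence. The same identification underlies our spurious fixed point. Sharp sample bounds for projected gradient descent appear in \cite{ORS}, where the constraint set is convex and is tuned to $\|x\|_1$.

For AIT with $m=K$, the value $2K\log N$ is Wainwright's threshold for sign recovery by the Lasso \cite{Wain}. The first half of Lemma~\ref{profile} extends his conditioning argument. Fixed points of GAP solve the preconditioned Lasso of Jia and Rohe \cite{JR}, and the variance $1/M-1/N$ is familiar from orthogonal message passing \cite{MP}. Information about fixed points does not exclude cycles or divergence, and excluding these is the main work here. Deleting columns is a standard device for the Lasso \cite{JM}, as are leave-one-out trajectories for iterative methods \cite{MWCC}. We combine them with chaining over threshold histories, which makes the estimate uniform in time and in the starting point.

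\section{Convergence Rate Comparison Between GAP and AIT}\label{sec:rate}
Let $m\log(eN/m)=o(M)$, $\kappa\to\kappa_0\in(0,1)$ and $\beta\to\beta_0\in(0,1]$. Theorem~\ref{t1} gives $\gamma^*\le1-\beta_0+\beta_0\kappa_0+o(1)$ w.h.p. Conversely, for each fixed $\zeta_0\in(0,\kappa_0)$, Lemma~\ref{profile} supplies a ray \eqref{ray} with $\gamma_\zeta>1-\beta+\beta\zeta_0>0$. We must have $\gamma_\zeta\le1$, since otherwise small values of $a$ would make $\|h_t\|/\|h_0\|$ unbounded, contrary to Theorem~\ref{t1}. For small $a$ the trajectory therefore follows the ray forever, so $\gamma^*\ge\gamma_\zeta$. Letting $\zeta_0$ increase to $\kappa_0$ identifies the rate.

\begin{theorem}[Exact rate]\label{rate}
Let $m\log(eN/m)=o(M)$, $\kappa\to\kappa_0\in(0,1)$ and $\beta\to\beta_0\in(0,1]$. For both GAP and AIT,
\[
\gamma^*\to1-\beta_0(1-\kappa_0)\quad\text{in probability}.
\]
\end{theorem}

Now take $m=K$ and $M/N\to\delta\in(0,1)$, the setting of the experiments in \cite{YJW}. Let $\kappa_A$ be the limit of $\sqrt{2K\log N/M}$, so that $\kappa_0=\kappa_A$ for AIT and $\kappa_0=\sqrt{1-\delta}\,\kappa_A$ for GAP.
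\begin{itemize}
\item \emph{Sparsity.} With $\alpha=1$, global convergence holds up to, and not beyond,
\[
K_{\rm AIT}\sim\frac{M}{2\log N},\qquad K_{\rm GAP}\sim\frac{N}{N-M}\cdot\frac{M}{2\log N}.
\]
\item \emph{Tuned steps.} For $0<\kappa_A<1$, the best rate over $\beta_0\in(0,1]$ is attained at $\beta_0=1$. It equals $\kappa_A$ for AIT, with $\alpha=1$. It equals $\sqrt{1-\delta}\,\kappa_A$ for GAP, with $\alpha=N/M$. Tuned in this way, GAP is strictly faster.
\item \emph{Unit steps.} With $\alpha=1$, the rate of GAP is $1-\delta+\delta\sqrt{1-\delta}\,\kappa_A$. This is below $\kappa_A$ exactly when $\kappa_A>(1-\delta)/(1-\delta\sqrt{1-\delta})$. For sparser signals, AIT is the faster algorithm.
\item \emph{Large steps.} When $\kappa_0<1$, Theorem~\ref{t1} shows that GAP converges for each fixed $\alpha$ with $0<\alpha<2/(\delta(1+\kappa_0))$. This range can extend well beyond $2$, which confirms the closing suggestion of \cite{YJW}.
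\end{itemize}
For $M=300$ and $N=512$, the leading-order formulas give $K_{\rm AIT}\approx24$ and $K_{\rm GAP}\approx58$, with ratio $2.4$. The simulations of \cite{YJW} report $20$ and $42$, with ratio $2.1$.

\section{Conclusion}
For noiseless Gaussian measurements and sublinear sparsity, the phase transition for global convergence of GAP and AIT is $\kappa=1$, at every sparsity level $K\le m\le M-K$. The factor $(AA\ts)^{-1}$ increases the effective number of measurements from $M$ to $MN/(N-M)$. Raising $m$ lowers the logarithmic factor from $\log N$ to that of $\ell_1$ minimization.

Three questions are left open. The converse proves instability and failure of global convergence, but not failure from a prescribed start such as $\theta_0=0$. When $M=o(N)$ and $m-K=o(K)$, the proof uses a GAP step of order $N/M$ and does not cover $\alpha=1$. Finally, the exact transition for $K$ proportional to $N$ is not determined here.

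\begin{thebibliography}{99}
\bibitem{DT} D. L. Donoho and J. Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol. 106, 2009.
\bibitem{MD} A. Maleki and D. L. Donoho, ``Optimally tuned iterative reconstruction algorithms for compressed sensing,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 4, 2010.
\bibitem{LLC} X. Liao, H. Li, and L. Carin, ``Generalized alternating projection for weighted-$\ell_{2,1}$ minimization with applications to model-based compressive sensing,'' \emph{SIAM J. Imaging Sci.}, vol. 7, 2014.
\bibitem{YJW} X. Yuan, H. Jiang, and P. Wilford, ``Convergence of the generalized alternating projection algorithm for compressive sensing,'' arXiv:1509.06253, 2015.
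\bibitem{Maleki} A. Maleki, ``Coherence analysis of iterative thresholding algorithms,'' arXiv:0904.1193, 2009.
\bibitem{Wang} Y. Wang, J. Zeng, Z. Peng, X. Chang, and Z. Xu, ``Linear convergence of adaptively iterative thresholding algorithms for compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{AST} M. Anthony and J. Shawe-Taylor, ``A result of Vapnik with applications,'' \emph{Discrete Appl. Math.}, vol. 47, 1993.
\bibitem{LB} H. Liu and R. F. Barber, ``Between hard and soft thresholding: Optimal iterative thresholding algorithms,'' arXiv:1804.08841, 2018.
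\bibitem{FS} Y. Feng and I. Selesnick, ``Adaptive iterative soft-thresholding algorithm with the median absolute deviation,'' arXiv:2507.02084, 2025.
\bibitem{ORS} S. Oymak, B. Recht, and M. Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Wain} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{JR} J. Jia and K. Rohe, ``Preconditioning to comply with the irrepresentable condition,'' arXiv:1208.5584, 2012.
\bibitem{MP} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol. 5, 2017.
\bibitem{JM} A. Javanmard and A. Montanari, ``Debiasing the Lasso: Optimal sample size for Gaussian designs,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi, and Y. Chen, ``Implicit regularization in nonconvex statistical estimation,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
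\end{thebibliography}
\end{document}
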